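# Oscillation as the Price of Scalable Consensus under Unmatched Disturbances: The Case of Smooth Time-Invariant Controllers on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero and Navarro-Alarcon handle unmatched disturbances in directed networks of double integrators by synchronizing the agents to a periodic orbit. We ask whether such an oscillation is ever unavoidable. We consider constant disturbances and fixed directed graphs with a spanning tree and weighted in-degrees at most one. All agents run the same smooth, finite-dimensional, time-invariant controller, which uses only the agent's velocity state and its weighted sum of relative positions. Two properties are required near every consensus state of a compact, graph-independent operating set: exponential consensus on each graph, and a bound on the local errors that does not depend on the graph. For matched disturbances, a linear controller has both properties with the agents at rest. For unmatched disturbances, we prove that both can hold only if the common velocity oscillates forever. We then construct a six-state controller that has both, with an oscillation of arbitrarily small amplitude. Its estimates hold for all constant disturbances and all initial conditions, provided that the two clock states of each agent start in a fixed, graph-independent range.

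**Index Terms.** Multi-agent systems, directed networks, unmatched disturbances, periodic orbits, string stability.

## I. Introduction

A consensus controller is most useful when it can be designed once and then used in a network of any size. For single integrators this is easy, since the usual protocol works on every directed graph with a spanning tree [2]. Constant disturbances call for integral action [3], and the admissible gains then tend to depend on the graph.

Romero and Navarro-Alarcon [1] give two smooth integral controllers for double integrators on directed graphs. Under matched disturbances their agents come to rest at a common position. Under unmatched disturbances, such as a bias in the velocity measurement, the agents synchronize to a periodic orbit. In [1] this oscillation is a design choice. The second controller uses the absolute position, and with that measurement each agent could simply be regulated to the origin. The first controller does not use it. This suggests a question: *if absolute positions are unavailable, do unmatched disturbances force the agents to oscillate?*

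Without absolute positions, an unmatched disturbance produces a drift that the other agents must follow. For linear time-invariant controllers this requires two integrators in the loop. Such loops amplify errors exponentially along a directed path [4] and become unstable on long directed rings [5], [6]. Farnam and Sarlette [7] prove string instability for very general nonlinear discrete-time controllers. Their result concerns acceleration disturbances and agents that do not measure their own velocity, so it does not decide our question.

The known remedies use further resources. Agents may exchange controller states [8], or exchange messages in order to agree first on a rate and then on an offset, as in clock synchronization [9]. The closest result to ours is the serial consensus of Hansson and Tegling [10], [11]. It gives stability and size-independent transient bounds on directed graphs, but needs a message pass or two-hop measurements. Adaptive protocols avoid knowledge of the graph by adjusting their gains online; see [12] for synchronization to a prescribed accuracy under bounded disturbances.

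In this paper we allow no messages, labels, common time or absolute positions. In the sense made precise in Section II, the problem is then solvable, but only by oscillating. The contributions are the following.

- We prove an impossibility result for all continuously differentiable, finite-dimensional, time-invariant controllers, whatever bounded motion their internal states perform. If the agents can agree at a constant velocity, then either exponential consensus fails for two agents, or the local errors grow exponentially with the length of a directed path. If the internal motion is constant or periodic, exponential consensus itself fails on some graph.
- We construct one smooth controller that synchronizes the agents exponentially to a drift plus an arbitrarily small periodic motion, on every fixed graph with a spanning tree and weighted in-degrees at most one. Constant matched and unmatched disturbances may act together. Only the initial clock states are restricted.
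- We bound the local errors of this controller independently of the graph. To our knowledge, this guarantee of serial consensus has not previously been obtained from one-hop relative positions without communication.

The construction borrows two ideas. One is the cascade of two consensus loops with distinct gains, from [10]. The other is that decentralized controllers can pass information through the plant by time-varying action [13], or through motion [14]. Here the oscillation conveys only a schedule: it tells the agents when to coast, so that their neighbors can measure relative drift.

Section II formulates the problem and Section III contains the results. Section IV works out an example, and Section V concludes.

**Notation.** $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\mathbf 1$ is the vector of ones, and $\operatorname{osc}x=\max_{i,j}|x_i-x_j|$. A matrix is stochastic if it is nonnegative with unit row sums. A superscript on a vector is a discrete time index. Positive constants $C$ do not depend on the graph, whereas $C_G$ and $\sigma_G$ may. Their values may change from line to line.

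## II. Problem Formulation

Consider the agents
$$\dot x_i=y_i+d_i,\qquad \dot y_i=u_i+m_i,\qquad i=1,\dots,N, \tag{1}$$
with scalar states and unknown constant disturbances $m_i$ (matched) and $d_i$ (unmatched). Agent $i$ measures only $y_i$ and its local error
$$z_i=\sum_j a_{ij}(x_i-x_j)=(Lx)_i,$$
where the weights $a_{ij}\ge0$ are constant, $a_{ii}=0$, and $L$ is the Laplacian.

**Assumption 1.** The graph has a directed spanning tree, and $\sum_j a_{ij}\le1$ for every $i$.

We call such graphs *admissible*. Any other known bound on the in-degree reduces to this one by scaling $z_i$. Note that $I-L$ is stochastic and $\|L\|\le2$.

**Lemma 1** [2]. For an admissible graph, zero is an algebraically simple eigenvalue of $L$, with right eigenvector $\mathbf 1$.

We write $v$ for the corresponding left eigenvector with $v^\top\mathbf 1=1$.

**Lemma 2.** Let the graph be admissible, let $c\in\{\frac18,\frac14\}$, and suppose that, for $k\ge0$,
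$$\zeta^{k+1}=\tfrac14\zeta^k-cL\eta^k+f^k,\qquad \eta^{k+1}=\eta^k+\zeta^{k+1}. \tag{2}$$
Put $Z^k=\operatorname{col}(\eta^k,\eta^k+\zeta^k)$.

(i) If $f^k=0$, then $\|Z^{k+1}\|\le\|Z^k\|$.

(ii) For every $k$,
$$\|\zeta^k\|+\|L\eta^k\|\le\frac{9\|Z^0\|}{\sqrt{k+1}}+18\sum_{l<k}\frac{\|f^l\|}{\sqrt{k-l}}.$$

(iii) If $\|f^k\|\le ae^{-\sigma k}$ with $\sigma>0$, there is a number $\eta_\infty$ such that
$$\|\eta^k-\eta_\infty\mathbf 1\|+\|\zeta^k\|\le C_Ge^{-\sigma_Gk}(\|Z^0\|+a),$$
where the constants depend only on the graph and $\sigma$. If $f\equiv0$, then $\eta_\infty=v^\top(\eta^0+\frac13\zeta^0)$.

*Proof.* We have $Z^{k+1}=SZ^k+\operatorname{col}(f^k,2f^k)$, where
$$S=\tfrac12(I+P),\qquad P=\begin{bmatrix}\frac12I-2cL&\frac12I\\ I-4cL&0\end{bmatrix}.$$
The matrices $P$ and $S$ are stochastic, which gives (i).

For (ii) we use a standard estimate for lazy Markov chains. Expanding,
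$$(I-S)S^k=2^{-k-1}\sum_{j=0}^{k+1}\left[\binom kj-\binom k{j-1}\right]P^j.$$
Since the binomial coefficients are unimodal,
$$\|(I-S)S^k\|\le2^{-k}\binom{k}{\lfloor k/2\rfloor}\le\frac1{\sqrt{k+1}}.$$
The two blocks of $(I-S)Z^k$ are $-\frac14\zeta^k+cL\eta^k$ and $\frac12\zeta^k+2cL\eta^k$. Hence $\|\zeta^k\|+\|L\eta^k\|\le9\|(I-S)Z^k\|$, and variation of constants gives (ii).

The eigenvalues of $S$ are the roots of
$$\mu^2-(\tfrac54-c\lambda)\mu+\tfrac14=0, \tag{3}$$
where $\lambda$ runs over the eigenvalues of $L$. The number $1$ is a root only for $\lambda=0$, when the other root is $\frac14$. Thus $1$ is a simple eigenvalue of $S$. The other eigenvalues lie in the disc $|\mu-\frac12|\le\frac12$, so they have modulus less than one. This gives the estimate in (iii). For $f\equiv0$, the value of the limit follows from $v^\top\zeta^k=4^{-k}v^\top\zeta^0$. ∎

A *controller* is a system
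$$\dot\xi_i=\mathsf f(\xi_i,y_i,z_i),\qquad u_i=\mathsf g(\xi_i,y_i,z_i), \tag{4}$$
where $\mathsf f,\mathsf g$ are of class $C^1$ and are the same for all agents and all graphs. The state $\xi_i$ has finitely many components, each a real number or an angle. For $m_i=0$, the *internal state* $\chi_i=(y_i,\xi_i)$ obeys an equation $\dot\chi_i=F(\chi_i,z_i)$. Let $\varphi_t$ be the flow of $\dot\chi=F(\chi,0)$.

An *operating set* is a nonempty compact set $\Omega$ with $\varphi_t(\Omega)\subset\Omega$ for $t\ge0$. It describes the intended behavior of an agent in agreement, and may be an equilibrium, a periodic orbit or something more complicated. A *consensus state* is a network state $(x^*,\chi^*)$, with every $\chi_i^*\in\Omega$, whose solution for $d=m=0$ satisfies $x_1(t)=\dots=x_N(t)$ for all $t\ge0$. We measure a perturbation of it by
$$\rho=\|x(0)-x^*\|+\|\chi(0)-\chi^*\|+\|d\|+\|m\|.$$

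**Problem statement.** Find a controller and an operating set, both independent of the graph, with the following properties.

**(P1) Exponential consensus.** For each admissible graph there are $\rho_G,C_G,\sigma_G>0$ such that, at every consensus state, $\rho\le\rho_G$ implies $\operatorname{osc}x(t)\le C_Ge^{-\sigma_Gt}\rho$ for all $t\ge0$.

**(P2) Scalability.** There are $\rho_0,C>0$ such that, on every admissible graph and at every consensus state, $\rho\le\rho_0$ implies $\|Lx(t)\|\le C\rho$ for all $t\ge0$.

On directed paths, (P2) is string stability with respect to initial errors and constant disturbances.

## III. Main Result

### Matched Disturbances

In this case no oscillation is needed. It is enough to retune the first controller of [1].

**Proposition 1.** Let $d=0$, and consider
$$u_i=-\gamma_1z_i-\gamma_2y_i-\gamma_3\hat\delta_i,\qquad \dot{\hat\delta}_i=\gamma_1z_i+\gamma_4y_i, \tag{5}$$
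with positive gains such that $\gamma_2=\gamma_3+\gamma_4$ and $\gamma_4^2\ge4\gamma_1$. Then (P1) and (P2) hold with $\Omega=\{0\}$, for perturbations of any size.

*Proof.* By translation, take $x^*=0$. Put $a=\gamma_4/2$, $\eta=x+y/a$ and $e=y+\hat\delta-m/\gamma_3$. Then $\dot e=-\gamma_3e$ and
$$\begin{bmatrix}\dot x\\ \dot\eta\end{bmatrix}=\begin{bmatrix}-aI&aI\\ aI-\frac{\gamma_1}{a}L&-aI\end{bmatrix}\begin{bmatrix}x\\ \eta\end{bmatrix}-\frac{\gamma_3}{a}\begin{bmatrix}0\\ e\end{bmatrix}.$$
The matrix has zero row sums and nonnegative off-diagonal entries, so its exponential is stochastic. Therefore
$$\|x(t)\|\le\|\operatorname{col}(x(0),\eta(0))\|+\|e(0)\|/a\le C\rho,$$
which gives (P2). The eigenvalues of the matrix are the roots of $s^2+2as+\gamma_1\lambda$, with $\lambda$ an eigenvalue of $L$. Zero is simple by Lemma 1, and the others have negative real part by Gershgorin's theorem. This gives (P1). ∎

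### Unmatched Disturbances

For $d\ne0$, the controller (5) leaves the steady-state error $Lx=(\gamma_4/\gamma_1)(d-\mathbf 1v^\top d)$. We first show that no controller can remove this error in a scalable way while the agents agree at a constant velocity. By the *directed path* we mean the graph whose only nonzero weights are $a_{i,i-1}=1$, $i=2,\dots,N$.

**Proposition 2.** Consider a controller (4) with an operating set $\Omega$, and let $m=0$. Suppose that the $y$-component of $\varphi_t(\omega_0)$ converges as $t\to\infty$ for some $\omega_0\in\Omega$. Suppose also that the estimate in (P1) holds on the directed path with two agents.

(a) There are $c_0>0$ and $\Lambda>1$ with the following property. If $\sup_t\|Lx(t)\|\le C_N\rho$ holds on the directed path with $N\ge2$ agents, at every consensus state and for all sufficiently small $\rho$, then $C_N\ge c_0\Lambda^N$.

(b) If $\Omega$ contains an equilibrium, or a periodic orbit on which $y$ is constant, then the estimate in (P1) fails on some strongly connected admissible graph.

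*Proof.* The idea is to average the linearized agent over the internal motion that its neighbors cannot see.

*Step 1: Linearization.* Let $\Omega_0$ be the limit set of $\varphi_t(\omega_0)$ in case (a), and the given equilibrium or periodic orbit in case (b). It is compact and invariant, and $y$ is constant on it. By the Krylov–Bogolyubov theorem, a continuous flow on a nonempty compact metric space has an invariant Borel probability measure. Let $\mathbb P$ be such a measure on $\Omega_0$.

Since $y$ is constant on $\Omega_0$, the state $x^*=0$, $\chi_i^*=\omega_i$ is a consensus state for *every* choice of $\omega_1,\dots,\omega_N\in\Omega_0$. The variational equations along its solution are
$$\dot{\tilde\chi}_i=A(\varphi_t\omega_i)\tilde\chi_i+B(\varphi_t\omega_i)(L\tilde x)_i,\qquad \dot{\tilde x}_i=\tilde y_i+\tilde d_i, \tag{6}$$
where $A=\partial_\chi F(\cdot,0)$ and $B=\partial_zF(\cdot,0)$. At each fixed time, solutions are differentiable in the initial data and in $d$. Hence any estimate of the form (P1) or (P2) passes to (6) with the same constants.

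Consider one agent with $\omega_i=\omega$, $\tilde d_i=0$ and zero initial data, and replace $(L\tilde x)_i$ by $\tilde x_i-a(t)$. Its position is
$$(K_\omega a)(t)=\int_0^th(\varphi_s\omega,t-s)\,a(s)\,ds.$$
Here $h(\omega,\cdot)$ is the position obtained for $a=0$ from $\tilde\chi_i(0)=-B(\omega)$ and $\tilde x_i(0)=0$. The function $h$ is continuous.

Apply the two-agent estimate twice: first to this initial perturbation of the follower, and then to the disturbance $\tilde d_1=1$ of the leader. With $\iota(t)=t$, we obtain
$$|h(\omega,t)|\le Ce^{-\sigma t},\qquad |t-(K_\omega\iota)(t)|\le Ce^{-\sigma t} \tag{7}$$
for some $\sigma>0$ and all $\omega\in\Omega_0$.

*Step 2: The averaged agent.* Put $\bar h(t)=\int h(\omega,t)\,d\mathbb P(\omega)$, and let $H$ be its Laplace transform, which is analytic for $\operatorname{Re}s>-\sigma$. Invariance of $\mathbb P$ gives
$$\int K_\omega a\,d\mathbb P(\omega)=\bar h*a. \tag{8}$$
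By (7), the function $\iota-\bar h*\iota$ decays exponentially. Its transform $(1-H(s))/s^2$ is therefore analytic at zero. Also, $H(s)\to0$ as $s\to+\infty$, so $H$ is not constant. Thus
$$H(s)=1+h_0s^\ell+O(s^{\ell+1}),\qquad h_0\ne0,\quad \ell\ge2.$$
Because $\ell\ge2$, there is $\vartheta\in(-\frac\pi2,\frac\pi2)$ with $\operatorname{Re}(h_0e^{\mathrm i\ell\vartheta})>0$. A small $s_0$ with argument $\vartheta$ then satisfies
$$\operatorname{Re}s_0>0,\qquad |H(s_0)|>1. \tag{9}$$

*Step 3: Proof of (a).* On the directed path take $\tilde d_1=1$, and let all other perturbations vanish. Then $\tilde x_i=K_{\omega_i}\cdots K_{\omega_2}\iota$. Choose $\omega_2,\dots,\omega_N$ independently with law $\mathbb P$. By (8) and Fubini's theorem, the mean of $\tilde x_N-\tilde x_{N-1}$ has transform $H^{N-2}(H-1)/s^2$. This mean is bounded by $C_N$, so
$$C_N\ge\operatorname{Re}s_0\,\frac{|H(s_0)-1|}{|s_0|^2}\,|H(s_0)|^{N-2}.$$
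This proves (a).

*Step 4: An operator that is not onto.* The image of the open right half-plane under $H$ is open and connected. By (9), it has points on both sides of the unit circle, so it contains an arc of that circle. Hence there are $s_1$ and $\lambda$ with
$$\operatorname{Re}s_1>0,\qquad \lambda H(s_1)=1,\qquad \lambda\ne1,\qquad \lambda^n=1\ \text{ for some }n\ge2.$$
Choose $\gamma\in(0,\operatorname{Re}s_1)$ so that $1-\lambda H$ has no zero on the line $\operatorname{Re}s=\gamma$. Since $H$ tends to zero along this line, $|1-\lambda H|\ge\kappa$ on it for some $\kappa>0$.

Let $\mathcal H$ be the space of complex functions on $[0,\infty)$ with finite norm $\|e^{-\gamma t}a\|_{L^2}$, and put $\bar Ka=\bar h*a$. By Plancherel's theorem, $I-\lambda\bar K$ is bounded below by $\kappa$ on $\mathcal H$. It is not onto, because the transform of every function in its range vanishes at $s_1$.

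In case (b), fix $\omega\in\Omega_0$ and a period $\tau>0$ of its orbit. Then $\mathbb P$ is the time average over one period. Put
$$\omega_l=\varphi_{l\tau/M}(\omega),\qquad K_M=\frac1M\sum_{l=1}^MK_{\omega_l}.$$
For each $t$, the Riemann sums $\frac1M\sum_lh(\varphi_s\omega_l,t)$ converge to $\bar h(t)$ uniformly in $s$. By (7), dominated convergence and Young's inequality, $K_M\to\bar K$ in operator norm on $\mathcal H$.

Fix $M$ so that this operator distance is less than $\kappa/2$. If $I-\lambda K_M$ were onto, its inverse would have norm at most $2/\kappa$, and a Neumann series would invert $I-\lambda\bar K$. Therefore $I-\lambda K_M$ is not onto.

*Step 5: Proof of (b).* Take agents $(j,l)$ with $j\in\mathbb Z/n\mathbb Z$ and $1\le l\le M$. Agent $(j,l)$ has internal state $\omega_l$ and gives weight $1/M$ to each agent of layer $j+1$. This graph is admissible and strongly connected. Suppose that the estimate in (P1) holds on it.

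Given $a\in\mathcal H$, solve the complexified equations (6) with zero data and with $(L\tilde x)_{j,l}$ replaced by $(L\tilde x)_{j,l}-\lambda^ja(t)$. By uniqueness, $\tilde x_{j,l}=\lambda^j\tilde x_{0,l}$. The average $x_{\rm av}=\frac1M\sum_l\tilde x_{0,l}$ therefore satisfies $x_{\rm av}=K_M(a+\lambda x_{\rm av})$, so
$$(I-\lambda K_M)(a+\lambda x_{\rm av})=a. \tag{10}$$
The nominal solution is at a consensus state at every time. Variation of constants and (P1) thus give
$$|1-\lambda|\,|x_{\rm av}(t)|\le\max_l|\tilde x_{0,l}(t)-\tilde x_{1,l}(t)|\le C_G\int_0^te^{-\sigma_G(t-s)}|a(s)|\,ds.$$
Hence $x_{\rm av}\in\mathcal H$. By (10), $I-\lambda K_M$ is onto, which contradicts Step 4. ∎

**Corollary 1.** If a controller and an operating set satisfy (P1) and (P2), then the common velocity along the undisturbed solution from any consensus state satisfies
$$\liminf_{t\to\infty}\dot x_i(t)<\limsup_{t\to\infty}\dot x_i(t).$$

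*Proof.* Along this solution $z=0$, so $\dot x_i$ is the $y$-component of $\varphi_t(\chi_i^*)$ and is bounded. If it converged, Proposition 2(a) would contradict (P2). ∎

We now show that an arbitrarily small oscillation is enough. Each agent carries a clock $\theta_i\in\mathbb R/10\mathbb Z$. In each cycle it first listens to $z_i$, then corrects its position and velocity, and finally corrects its clock. It also performs a fixed periodic motion $\varepsilon b(\theta_i)$, which makes its clock visible to its neighbors.

Fix smooth functions on $\mathbb R$ as follows.

- $\alpha\ge0$ is supported in $(\frac12,1)$, and $\int\alpha=\ln4$.
- $b$ is supported in $(3,8)$, with $|b|\le2$ and $b'=1$ on $[4,7]$.
- $\beta_r=0$ on $(-\infty,7]$ and $\beta_r=1$ on $[8,\infty)$. Put $\beta_q(s)=(s-10)\beta_r(s)$.
- $\nu$ is supported in $(8,9)$, with $0\le\nu\le\frac32$ and $\int\nu=1$.
- $\operatorname{sat}(p)=p$ for $|p|\le\frac12$, and $|\operatorname{sat}|\le\frac35$.
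- $\psi_p,\psi_q,\psi_r$ are supported in $J=(1,2)\cup(5,6)$ and have the following property. If
$$z(s)=c_1+c_2s+c_3\mathbb 1_{(5,6)}(s)+(c_4+c_5s)e^{-s}\quad\text{on }J, \tag{11}$$
then $\int\psi_rz=c_1$, $\int\psi_qz=c_2$ and $\int\psi_pz=c_3$.

To obtain the last three functions, take a smooth nonnegative weight supported in $J$ and not identically zero on either interval. The five functions in (11) are linearly independent for the weighted inner product. Multiply their dual basis by the weight.

When evaluated at $\theta_i$, the compactly supported functions $\alpha$, $b$, $\nu$, $\psi_p$, $\psi_q$, $\psi_r$, $\beta_q''$ and $\beta_r''$ are extended with period $10$. For $\varepsilon\in(0,1]$, the controller has state $\xi_i=(\theta_i,p_i,q_i,r_i,w_i,\delta_i)$ and is given by
$$
\begin{aligned}
\dot\theta_i&=\big(1+\nu(\theta_i)\operatorname{sat}(p_i)\big)^{-1},\\
\dot p_i&=-\alpha(\theta_i)p_i+\tfrac1{4\varepsilon}\psi_p(\theta_i)z_i,\\
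\dot q_i&=-\alpha(\theta_i)q_i-\tfrac18\psi_q(\theta_i)z_i,\\
\dot r_i&=-\alpha(\theta_i)r_i-\tfrac14\psi_r(\theta_i)z_i,\\
\dot w_i&=\varepsilon b''(\theta_i)+q_i\beta_q''(\theta_i)+r_i\beta_r''(\theta_i),\\
\dot\delta_i&=y_i-w_i,\\
u_i&=\dot w_i-2(y_i-w_i)-\delta_i .
\end{aligned}\tag{12}
$$
It is of the form (4), and it is smooth because $1+\nu\operatorname{sat}\ge\frac1{10}$. The registers $p_i,q_i,r_i$ store the corrections of the clock, the velocity and the position. The last two equations form a PI loop that makes $y_i$ follow $w_i$.

**Proposition 3.** Consider (1) and (12) on an admissible graph. Let $d$, $m$ and the initial conditions be arbitrary, subject only to
$$\|\theta(0)\|+\|p(0)\|\le\tfrac12. \tag{13}$$
Put $R=\|Lx(0)\|+\|y(0)\|+\|\xi(0)\|+\|d\|+\|m\|$. Then the solution exists for all $t\ge0$, and
$$\|Lx(t)\|\le CR, \tag{14}$$
where $C$ is independent of $N$, the graph and $\varepsilon$. Moreover,
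$$\|x(t)-\bar x(t)\mathbf 1\|+\|\dot x(t)-\dot{\bar x}(t)\mathbf 1\|\le C_Ge^{-\sigma_Gt}R. \tag{15}$$
Here, with $b$ extended periodically and for some constant $X_\infty$,
$$\bar x(t)=X_\infty+V_\infty t+\varepsilon b(t-\phi_\infty),$$
$$V_\infty=v^\top\big(d+w(0)+\tfrac13q(0)\big),\qquad \phi_\infty=v^\top\big(\tfrac13p(0)-\theta(0)\big).$$

*Proof.* *Step 1: Coordinates.* The vector $E=\delta-m$ satisfies $\ddot E+2\dot E+E=0$. Its entries are therefore combinations of $e^{-t}$ and $te^{-t}$, and $\|E\|+\|\dot E\|\le CRe^{-t/2}$. Also,
$$\frac{d}{dt}(x-E)=w+d.$$
Lift the clocks to $\mathbb R$, starting in $[-\frac12,\frac12]$, and define
$$X^k=x(10k)-E(10k),\qquad V^k=w(10k)+d,\qquad \phi^k=10k\mathbf 1-\theta(10k).$$
Let $p^k,q^k,r^k$ be the values of the registers at time $10k$, and put $\Phi_k=\operatorname{diag}(\phi^k)$.

*Step 2: The exact return map.* We claim that, for every $k\ge0$,
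$$\|\phi^k\|\le\tfrac12,\qquad\|\phi^k+p^k\|\le\tfrac12,\qquad\|p^k\|\le\tfrac12, \tag{16}$$
and that
$$p^{k+1}=\tfrac14p^k-\tfrac14L\phi^k,\qquad \phi^{k+1}=\phi^k+p^{k+1}, \tag{17}$$
$$q^{k+1}=\tfrac14q^k-\tfrac18LV^k,\qquad V^{k+1}=V^k+q^{k+1}, \tag{18}$$
$$\begin{aligned}r^{k+1}&=\tfrac14r^k-\tfrac14\big(LX^k+\Phi_kLV^k\big),\\ X^{k+1}&=X^k+10V^k+r^{k+1}-\Phi_kq^{k+1}.\end{aligned} \tag{19}$$
We also claim that, for $t\in[10k,10k+10]$ and $s_i=t-10k-\phi_i^k$,
$$x_i(t)=X_i^k+(t-10k)V_i^k+E_i(t)+\varepsilon b(s_i)+q_i^{k+1}\beta_q(s_i)+r_i^{k+1}\beta_r(s_i). \tag{20}$$

For $k=0$, (16) follows from (13). Assume (16) at time $10k$. Then $\theta_i=10k+s_i$ as long as $s_i\le8$. While $s_i\le7$, the registers do not affect the motion of agent $i$, and (20) holds with its last two terms equal to zero.

By (16), $|s_i-s_j|\le1$ for all $i,j$. If $s_i\in(1,2)$, every $s_j$ lies in $(0,3)$, where $b=0$. If $s_i\in(5,6)$, every $s_j$ lies in $(4,7)$, where $b(s_i)-b(s_j)=\phi_j^k-\phi_i^k$. Hence, for $s_i\in J$,
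$$z_i=(LX^k)_i+(\phi_i^k+s_i)(LV^k)_i-\varepsilon(L\phi^k)_i\,\mathbb 1_{(5,6)}(s_i)+(LE(t))_i .$$
As a function of $s_i$, this has the form (11). Each register is multiplied by $\frac14$ while $s_i\in(\frac12,1)$, and it then integrates $z_i$ over $J$. At $s_i=6$ the registers thus equal the right-hand sides of the first equations in (17)–(19). They keep these values until $\theta_i$ exceeds $10k+10+\frac12$.

Write $p^+=\frac14p^k-\frac14L\phi^k$ for the new value of $p$. Then $\|p^+\|\le\frac18+\frac14<\frac12$, and Lemma 2(i) gives
$$\|\phi^k+p^+\|\le\tfrac12,\qquad \|\phi^k+2p^+\|\le\tfrac12 .$$
The clock of agent $i$ crosses $10k+(8,9)$ in time $\int_8^9(1+\nu p_i^+)\,ds=1+p_i^+$, and it has done so by time $10k+9+\frac12$. It then runs at unit speed. Thus $\phi^{k+1}=\phi^k+p^+$, and no register changes again before time $10k+10$. This proves (17), the other two register updates, and (16) for $k+1$.

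The functions $\beta_q''$ and $\beta_r''$ are supported in $[7,8]$, where the registers are constant and the clock has unit speed. Afterwards $\dot w_i=0$ until time $10k+10$. Integrating $\dot w_i$ twice gives (20). Evaluating (20) and its derivative at $t=10k+10$ gives the remaining equations in (18) and (19). This completes the induction, and also shows that the solution exists for all time.

*Step 3: The graph-independent bound.* Equations (17) and (18) are unforced instances of (2). By Lemma 2(i) and (ii),
$$\|\phi^k\|+\|V^k\|\le CR,\qquad \|q^k\|+\|LV^k\|\le\frac{CR}{\sqrt{k+1}}. \tag{21}$$
To treat (19), put $e^0=0$, $e^{k+1}=(10I+\Phi_k)q^{k+1}$ and $D^k=10V^k+r^k-e^k$. Then
$$D^{k+1}=\tfrac14D^k-\tfrac14LX^k+\tfrac{15}2V^k+g^k,\qquad X^{k+1}=X^k+D^{k+1}, \tag{22}$$
where
$$g^k=\tfrac14e^k-\Phi_kq^{k+1}-\tfrac14\Phi_kLV^k .$$
By (16) and (21), $\|g^k\|\le CR/\sqrt{k+1}$.

Because the gains in (18) and (22) differ, the term $\frac{15}2V^k$ can be eliminated. Indeed, the pair
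$$\eta^k=LX^k-60V^k,\qquad \zeta^k=LD^k-60q^k$$
satisfies (2) with $c=\frac14$ and $f^k=Lg^k$. Its initial data have norm at most $CR$.

Write $\eta^k=\eta_{\rm a}^k+L\eta_{\rm b}^k$, where $\eta_{\rm a}$ is the unforced solution of (2) with these initial data, and $\eta_{\rm b}$ is the solution with zero data and forcing $g^k$. Applying Lemma 2(i) to $\eta_{\rm a}$ and Lemma 2(ii) to $\eta_{\rm b}$ gives
$$\|\eta^k\|\le CR+CR\sum_{l=0}^{k-1}\frac1{\sqrt{(l+1)(k-l)}}\le CR,$$
since the sum is at most $4$, as one sees by splitting it in the middle. Hence $\|LX^k\|\le CR$, and (19) gives $\|r^k\|\le CR$. Finally, $|b(s_i)-b(s_j)|\le C\|\phi^k\|$. Applying $L$ to (20) now proves (14).

*Step 4: Convergence.* Translate the positions so that $v^\top x(0)=0$. By Lemma 1, $\|x(0)\|\le C_G\|Lx(0)\|$. Each convergence below has error at most $C_Ge^{-\sigma_Gk}R$.

By Lemma 2(iii), $\phi^k\to\phi_\infty\mathbf 1$, $V^k\to V_\infty\mathbf 1$ and $p^k,q^k\to0$, with the stated limits. Hence $g^k\to0$. By (22), the pair
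$$\big(X^k-10kV_\infty\mathbf 1,\ D^k-10V_\infty\mathbf 1\big)$$
satisfies (2) with $c=\frac14$ and forcing $\frac{15}2(V^k-V_\infty\mathbf 1)+g^k$. Lemma 2(iii) gives $X^k-10kV_\infty\mathbf 1\to X_\infty\mathbf 1$, and then (19) gives $r^k\to0$. Substitution in (20) and in its derivative proves (15). ∎

**Corollary 2.** For every $\varepsilon\in(0,1]$, the controller (12) satisfies (P1) and (P2). Its operating set is the periodic orbit
$$\Omega=\{\,p=q=r=\delta=0,\quad y=w=\varepsilon b'(\theta),\quad \theta\in\mathbb R/10\mathbb Z\,\},$$
along which the position stays within $2\varepsilon$ of a fixed point. The constants in (P1) and (P2) may depend on $\varepsilon$.

*Proof.* Invariance of $\Omega$ follows from (12). The periodic function $b'$ is not identically zero and vanishes on $[8,13]$, so its least period is $10$. Consequently, all clocks are equal at a consensus state. The nominal solution from such a state reaches $\theta=0$, and hence $\chi=0$, at some time $t_0<10$.

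Since $\|L\|\le2$, the closed-loop vector field is Lipschitz in the maximum norm on the unit neighborhood of this solution, with a constant independent of the graph and of the consensus state. By Gronwall's inequality, the perturbed solution is within $C\rho$ of the nominal one on $[0,t_0]$, provided that $\rho$ is below a graph-independent threshold. After decreasing this threshold, (13) holds at time $t_0$, with $R\le C\rho$. Now apply Proposition 3 from time $t_0$. ∎

Corollaries 1 and 2 answer the question: the problem of Section II is solvable, and every solution oscillates.

**Remark 1.** For linear time-invariant controllers, Proposition 2 reduces to the phenomena of [4]–[6]. What is new is that no bounded internal motion helps unless it appears in the velocity. In particular, hidden clocks do not help, because misaligned hidden clocks also form consensus states. This is where we use that (P1) and (P2) are required at every consensus state.

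**Remark 2.** Time invariance cannot be dropped from Proposition 2. If a common time is available, set $\theta_i=t$, delete $p_i$ and take $\varepsilon=0$ in (12). The proof of Proposition 3, with $\phi^k=0$, gives (14) and (15) for all initial conditions of this linear periodic controller. The oscillation thus takes the place of a common time.

**Remark 3.** No controller (4) can remove the drift for all $d$. Replacing $d$ by $d+a\mathbf 1$ replaces $x$ by $x+at\mathbf 1$ and changes no measurement.

**Remark 4.** If $m=0$, the measurement $y_i$ is not needed. Delete $w_i$ and $\delta_i$, and let $u_i$ be the right-hand side of the equation for $\dot w_i$. The proof applies with $w=y$ and $E=0$. Under (13), four controller states therefore give (14) and (15) for double integrators that measure only $z_i$.

## IV. An Example

We compare two designs on the directed ring with unit weights, by direct calculation. The Laplacian eigenvalues are $\lambda=1-e^{\mathrm i\vartheta}$, with $\vartheta=2\pi j/N$.

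First consider the usual PI protocol with an ideal velocity loop,
$$\dot x=d-k_PLx-\hat d,\qquad \dot{\hat d}=k_ILx .$$
Its modes have characteristic polynomial $s^2+k_P\lambda s+k_I\lambda$. For $\lambda\ne0$, the complex Routh–Hurwitz test shows that this polynomial is Hurwitz exactly when
$$k_P^2|\lambda|^2\operatorname{Re}\lambda>k_I(\operatorname{Im}\lambda)^2.$$
For $N\ge3$, consensus is therefore equivalent to $2\tan^2(\pi/N)>k_I/k_P^2$. With $k_P=1$ and $k_I=0.1$, it fails for every $N\ge15$.

For the controller (12), the multipliers over one period are the roots of (3). For small $\lambda$, the root near one satisfies
$$\ln\mu=-\tfrac43c\lambda-\tfrac{40}{27}c^2\lambda^2+O(\lambda^3).$$
On the ring this gives
$$\ln|\mu|=-\left(\tfrac23c-\tfrac{40}{27}c^2\right)\vartheta^2+O(\vartheta^4).$$
The coefficient in parentheses is $\frac{13}{216}$ for the velocity loop and $\frac2{27}$ for the clock and position loops. The longest wave, which destabilizes the PI protocol, thus decays at a rate of order $N^{-2}$. This is the same order as for undisturbed single integrators on the ring.

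## V. Conclusions

We have studied smooth time-invariant controllers that use neither absolute positions nor communication. For these controllers, constant matched disturbances allow scalable exponential consensus at rest. With constant unmatched disturbances, the same local properties can be achieved, but only along an oscillating motion. The amplitude can be made arbitrarily small, at the cost of a gain $1/(4\varepsilon)$ in the clock loop.

The construction assumes a fixed graph, noise-free measurements and identical clock rates. It is also local in the clock states, although the allowed range does not shrink with the network. Whether the same bounds can be combined with convergence from almost all initial clock states remains open.
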